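# A Square-Root Law for Omitting Forward Sweeps in the Symmetric Gauss–Seidel Based ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sun and Toh observed that many forward steps of their inexact symmetric Gauss–Seidel (sGS) based majorized ADMM can be skipped after a residual test. We determine how often these steps can be omitted with no test at all. For a schedule with nondecreasing gaps, and for any step-length in $(0,(1+\sqrt5)/2)$, the method converges on every finite dimensional convex problem with a KKT point if and only if the schedule contains $O(\sqrt K)$ of the first $K$ iterations. Thus the forward sweeps may be dropped at every perfect square. This endpoint fails in Hilbert space. It rests on a summability estimate that strengthens the non-ergodic complexity result even when nothing is omitted. We also show that no adaptive rule can guarantee more than $O(\sqrt K)$ omissions together with a problem-independent stability bound. Finally, the residual test can destroy linear convergence, whereas omission at the squares preserves it.

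## 1 Introduction

This paper asks how much of the work of the sGS based alternating direction method of multipliers (ADMM) can be left out when solving

$$
\min\big\{p_1(x_1)+f(x)+q_1(y_1)+g(y)\ \big|\ \mathcal A^*x+\mathcal B^*y=h\big\}. \tag{1.1}
$$

Here $x=(x_1,\dots,x_m)$ and $y=(y_1,\dots,y_n)$ range over finite dimensional Euclidean spaces, $p_1,q_1$ are closed proper convex functions, and $f,g$ are convex with Lipschitz gradients. The model includes the duals of linear and convex quadratic semidefinite programs.

Updating each block once per iteration gives the directly extended ADMM, which can diverge [1]. The sGS technique [9, 12] restores convergence by visiting the blocks of each group in the order $m,\dots,2,1,2,\dots,m$. The price is the *forward sweep* $2,\dots,m$, in which every quadratic block is solved a second time.

In their algorithm sGS-imsPADMM, Chen, Sun and Toh [4, Remark 4.1(b)] replace a forward step by the value from the backward sweep whenever the resulting residual is below a summable tolerance. They report substantial savings. Their theory shows that every accepted omission is harmless, but it does not say how many omissions the method can tolerate. To our knowledge, that question has not been studied. The forward step can be dispensed with for a special two-block class [3], and the worst-case speed of the full sGS order is examined in [13].

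An untested omission produces an error as large as the current step. Classical criteria for the proximal point method require the ratios of error to step to be summable [11] or square-summable [7], while here they need not tend to zero. The convergence theorem of [4] would apply if the steps were summable along the schedule, but its analysis gives only square-summability of the steps. The corresponding residual rate $k^{-1/2}$ cannot be improved in Hilbert space [5], nor on instances that depend on the horizon [2].

Our main contribution is the exact threshold. A schedule $k_1<k_2<\cdots$ with nondecreasing gaps is safe for all instances of (1.1) precisely when $\liminf k_j/j^2>0$. The sufficiency part allows majorization, semi-proximal terms, summable solver errors and all the step-lengths of [4]. Its main idea is that slow oscillations on well separated time scales must occupy linearly independent directions, so that few scales can carry large steps. For the squared KKT residual $D$, this improves the estimate $\sum_kD(w^k)<\infty$ behind [4, Theorem 6.1] to

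$$
\sum_{\ell\ge0}\Big(\sum_{2^\ell\le k<2^{\ell+1}}D(w^k)\Big)^{1/2}<\infty. \tag{1.2}
$$

For every denser schedule we construct a problem in six variables on which the iterates are unbounded.

Sec. 2 collects preliminaries and Sec. 3 states the algorithm. Convergence is proved in Sec. 4 and its converse in Sec. 5. Sec. 6 treats adaptive rules, and Sec. 7 concludes.

## 2 Preliminaries

Write $p(x)=p_1(x_1)$, $q(y)=q_1(y_1)$ and $w=(x,y,z)\in\mathcal X\times\mathcal Y\times\mathcal Z$. Define

$$
D(w)=\operatorname{dist}^2\big(0,\partial p(x)+\nabla f(x)+\mathcal Az\big)+\operatorname{dist}^2\big(0,\partial q(y)+\nabla g(y)+\mathcal Bz\big)+\|\mathcal A^*x+\mathcal B^*y-h\|^2 .
$$

We assume throughout that the KKT set $\overline{\mathcal W}=\{w\mid D(w)=0\}$ is nonempty. The letters $C,c$ denote positive constants that may change from line to line, and $a_+=\max\{a,0\}$.

Fix $\widehat\Sigma_f\succeq0$ such that $f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\frac12\|s\|^2_{\widehat\Sigma_f}$ for all $x,s$, and fix $\widehat\Sigma_g$ likewise. Bound $f(x+s/2)$ and $f(x'-s/2)$ from above by this inequality, and from below by the tangent planes at $x'$ and $x$, respectively. Adding gives

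$$
\langle\nabla f(x)-\nabla f(x'),\,x-x'+s\rangle\ge-\tfrac14\|s\|^2_{\widehat\Sigma_f}\qquad\forall\,x,x',s. \tag{2.1}
$$

In particular, $\nabla f$ is constant along $\ker\widehat\Sigma_f$. The same statements hold for $g$.

Let $\mathcal H=\mathcal H_d+\mathcal H_u+\mathcal H_u^*\succeq0$ have block diagonal part $\mathcal H_d\succ0$ and strictly upper part $\mathcal H_u$. Put $\operatorname{sGS}(\mathcal H)=\mathcal H_u\mathcal H_d^{-1}\mathcal H_u^*$. An *sGS cycle* from $x^-$ minimizes $p(x)+\frac12\langle x,\mathcal Hx\rangle-\langle b,x\rangle$ over the blocks $m,\dots,2$, giving values $\tilde x_i$, and then over the blocks $1,\dots,m$, giving $x^+$. Let $\tilde\delta_i$ and $\delta_i$ be the residuals in the respective optimality conditions, with $\tilde\delta_1=\delta_1$.

**Proposition 2.1** ([9]; [4, Proposition 4.1]). *It holds that $\mathcal H+\operatorname{sGS}(\mathcal H)\succ0$ and*

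$$
\delta+\mathcal H_u\mathcal H_d^{-1}(\delta-\tilde\delta)\in\partial p(x^+)+\mathcal Hx^+-b+\operatorname{sGS}(\mathcal H)(x^+-x^-).
$$

Subtracting the two optimality conditions of a block $i\ge2$ also gives

$$
\mathcal H_{ii}(x_i^+-\tilde x_i)+\big(\mathcal H_u^*(x^+-x^-)\big)_i=\delta_i-\tilde\delta_i. \tag{2.2}
$$

To *omit* the forward step $i\ge2$ means to set $x_i^+=\tilde x_i$.

## 3 An sGS-imsPADMM with Omitted Forward Steps

Fix $\sigma>0$ and $\tau\in(0,(1+\sqrt5)/2)$. Choose block diagonal operators $\widetilde{\mathcal S},\widetilde{\mathcal T}\succeq0$ so that

$$
\widetilde{\mathcal M}=\widehat\Sigma_f+\widetilde{\mathcal S}+\sigma\mathcal A\mathcal A^*,\qquad \widetilde{\mathcal N}=\widehat\Sigma_g+\widetilde{\mathcal T}+\sigma\mathcal B\mathcal B^*
$$

have positive definite diagonal blocks. A *schedule* is a set $\mathcal K=\{k_1<k_2<\cdots\}$ of iteration indices, and its *gaps* are the numbers $k_j-k_{j-1}$. Let $\chi_k=1$ for $k\in\mathcal K$ and $\chi_k=0$ otherwise, and put $N(K)=\sum_{k<K}\chi_k$.

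> **Algorithm.** Let $\{\varepsilon_k\}$ be nonnegative and summable, and choose $w^0$. For $k=0,1,\dots$:
>
> **Step 1.** Obtain $x^{k+1}$ by one sGS cycle from $x^k$ on
> $$p(x)+\langle\nabla f(x^k)+\mathcal Az^k,x\rangle+\tfrac\sigma2\|\mathcal A^*x+\mathcal B^*y^k-h\|^2+\tfrac12\|x-x^k\|^2_{\widehat\Sigma_f+\widetilde{\mathcal S}}.$$
> **Step 2.** Obtain $y^{k+1}$ by one sGS cycle from $y^k$ on
> $$q(y)+\langle\nabla g(y^k)+\mathcal Bz^k,y\rangle+\tfrac\sigma2\|\mathcal A^*x^{k+1}+\mathcal B^*y-h\|^2+\tfrac12\|y-y^k\|^2_{\widehat\Sigma_g+\widetilde{\mathcal T}}.$$
> **Step 3.** Set $z^{k+1}=z^k+\tau\sigma(\mathcal A^*x^{k+1}+\mathcal B^*y^{k+1}-h)$.
>
> If $k\in\mathcal K$, any of the forward steps may be omitted without a test. Every other block step must have a residual of norm at most $\varepsilon_k$.

We call such a sequence a *$\mathcal K$-run*. The runs of the sGS-imsPADMM, including those that use the test of [4], are the $\emptyset$-runs. The *plain* $\mathcal K$-run has $\varepsilon_k=0$ and omits all forward steps at every $k\in\mathcal K$.

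Put $\mathcal P=\widehat\Sigma_f+\widetilde{\mathcal S}+\operatorname{sGS}(\widetilde{\mathcal M})$ and $\mathcal Q=\widehat\Sigma_g+\widetilde{\mathcal T}+\operatorname{sGS}(\widetilde{\mathcal N})$. By Proposition 2.1, a full exact iteration $w^+=\Phi(w)$ is characterized by

$$
\begin{aligned}
\mathcal P(x-x^+)-\mathcal A\big(z+\sigma r+\sigma\mathcal B^*(y-y^+)\big)&\in\partial p(x^+)+\nabla f(x),\\
\mathcal Q(y-y^+)-\mathcal B(z+\sigma r)&\in\partial q(y^+)+\nabla g(y),
\end{aligned} \tag{3.1}
$$

where $r=\mathcal A^*x^++\mathcal B^*y^+-h$ and $z^+=z+\tau\sigma r$. The map $\Phi$ is Lipschitz, its fixed point set is $\overline{\mathcal W}$, and it depends on $x$ only through $\mathcal Px$.

Let $\Pi$ be the orthogonal projection onto $\mathcal E=\operatorname{Range}(\mathcal P)\times\mathcal Y\times\mathcal Z$. We give $\mathcal E$ the inner product with norm

$$
|(x,y,z)|^2=\|x\|^2_{\mathcal P}+\|y\|^2_{\mathcal Q+\sigma\mathcal B\mathcal B^*}+(\tau\sigma)^{-1}\|z\|^2 .
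$$

Define $T=\Pi\Phi:\mathcal E\to\mathcal E$ and

$$
u_k=\Pi w^k,\qquad v_k=u_k-Tu_k,\qquad e_k=u_{k+1}-Tu_k .
$$

**Lemma 3.1.** *Every $\mathcal K$-run satisfies*

$$
|e_k|+\|w^{k+1}-\Phi(u_k)\|\le C(\varepsilon_k+\chi_k|v_k|), \tag{3.2}
$$

$$
D(w^{k+1})^{1/2}+\|w^{k+1}-w^k\|\le C(|v_{k-1}|+|v_k|+\varepsilon_{k-1}+\varepsilon_k)\quad(k\ge1). \tag{3.3}
$$

*Proof.* Let $\bar x$ be the $x$-component of $\Phi(u_k)$. The backward values and $x_1^{k+1}$ differ from their exact counterparts by $O(\varepsilon_k)$. Induction over the blocks in (2.2) then gives

$$
\|x^{k+1}-\bar x\|\le C\big(\varepsilon_k+\chi_k\|\widetilde{\mathcal M}_u^*(\bar x-x^k)\|\big).
$$

The last norm is $O(|v_k|)$ because $\mathcal P\succeq\operatorname{sGS}(\widetilde{\mathcal M})$. The data of Step 2 are perturbed by $O(\|x^{k+1}-\bar x\|)$, so the same induction and Step 3 yield (3.2).

The bound on $\|w^{k+1}-w^k\|$ follows from (3.2) and the Lipschitz continuity of $\Phi$. By (2.2), every block residual is $O(\varepsilon_k+\|w^{k+1}-w^k\|)$. Proposition 2.1 shows that $(w^k,w^{k+1})$ satisfies (3.1) up to errors of this size, which gives the bound on $D$. ∎

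## 4 Convergence Analysis

We begin with the estimates of [4, 6], rearranged so that they apply to differences of iterates. A *graph point* is a pair $(u,u-Tu)$.

**Lemma 4.1.** *There are quadratic forms $\Gamma,\Psi$ on $\mathcal E$, with $\Psi$ positive definite, and a quadratic form $Y$ on $\mathcal E^2$ with the following properties. If $(u,v)$ is a difference of two graph points, then*

$$
|u|^2-|u-v|^2\ge\Gamma(v)+2Y(u,v),\qquad Y(u,v)\ge0. \tag{4.1}
$$

*For all $v,v^-\in\mathcal E$,*

$$
\Gamma(v)\ge c|v|^2+\Psi(v)-\Psi(v^-)+2Y(v^-,v^--v). \tag{4.2}
$$

*Proof.* Write $u=(x,y,z)$ and $v=(\Delta_x,\Delta_y,-\tau\sigma r)$, and set

$$
\begin{aligned}
Y(u,v)&=\langle\mathcal Q\Delta_y-\mathcal B(z+\sigma r),\,y-\Delta_y\rangle+\tfrac14\|\Delta_y\|_{\mathcal Q}^2,\\
\Gamma(v)&=\tfrac12\|\Delta_x\|^2_{\mathcal P}+\tfrac12\|\Delta_y\|^2_{\mathcal Q}+\sigma\|\mathcal B^*\Delta_y\|^2+(2-\tau)\sigma\|r\|^2+2\sigma\langle r,\mathcal B^*\Delta_y\rangle .
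\end{aligned}
$$

For a difference of graph points, let $x^+$ be the difference of the $x$-outputs of $\Phi$. Monotonicity in (3.1), together with (2.1), gives $Y\ge0$ and

$$
X:=\langle\mathcal P\Delta_x-\mathcal A(z+\sigma r+\sigma\mathcal B^*\Delta_y),\,x^+\rangle+\tfrac14\|\Delta_x\|^2_{\mathcal P}\ge0 .
$$

Since $\mathcal A^*x^+=r-\mathcal B^*(y-\Delta_y)$, expansion gives $2X+2Y=|u|^2-|u-v|^2-\Gamma(v)$. This proves (4.1).

Next,

$$
2Y(v^-,v^--v)\le\|\Delta_y^-\|^2_{\mathcal Q}-\|\Delta_y\|^2_{\mathcal Q}+2\sigma\langle r-(1-\tau)r^-,\mathcal B^*\Delta_y\rangle .
$$

Our range of $\tau$ gives $(1-\tau)^2<2-\tau$. Choose $\lambda\in(0,1)$ with $\beta:=(1-\tau)^2/\lambda<2-\tau$, and use

$$
2|1-\tau|\,\|r^-\|\,\|\mathcal B^*\Delta_y\|\le\beta\|r^-\|^2+\lambda\|\mathcal B^*\Delta_y\|^2.
$$

We obtain (4.2) with $\Psi(v)=\|\Delta_y\|_{\mathcal Q}^2+\beta\sigma\|r\|^2$. Adding $\frac c2|v|^2$ to $\Psi$ and halving $c$ makes $\Psi$ positive definite. ∎

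By (4.1), any two graph points satisfy

$$
\langle u-u',v-v'\rangle\ge-C(|v|^2+|v'|^2). \tag{4.3}
$$

Translate an arbitrary fixed point of $T$ to the origin, and put $V_k=(|Tu_k|^2+\Psi(v_k))^{1/2}$. Then $c|u_k|\le V_k\le C|u_k|$, and

$$
\big(V_{k+1}^2+c|v_{k+1}|^2\big)^{1/2}\le V_k+C|e_k| . \tag{4.4}
$$

Indeed, if $e_k=0$, then $(v_k,v_k-v_{k+1})$ is a difference of graph points and Lemma 4.1 applies. The general case follows because the left side is a Lipschitz function of $u_{k+1}$. The constants do not depend on the chosen fixed point.

The next lemma controls the step at the end of a gap. Summing inequalities over time lags, as in its proof, is familiar from the method of integral quadratic constraints [8].

**Lemma 4.2.** *There is a constant $C$ such that every sequence $u_{k+1}=Tu_k+e_k$ with $s:=\sum_k|e_k|<\infty$ satisfies $\sup_k|v_k|\le C(|v_0|+s)$.*

*Proof.* By (4.4), $M:=s+\sup_k|v_k|$ is finite. Put $P_k=(u_k,v_k)$, $Y_{k,l}=Y(P_k-P_l)\ge0$, and

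$$
H_k=\sum_{b\ge1}2^{-b}\big(|Tu_k-Tu_{k+b}|^2+\Psi(v_k-v_{k+b})\big),\qquad G_k=\sum_{b\ge1}2^{-b}Y_{k,k+b}.
$$

For $k\ge1$, apply (4.1) to $P_k-P_{k+b}$, and apply (4.2) to $v=v_k-v_{k+b}$ and $v^-=v_{k-1}-v_{k-1+b}$.

Up to the vector $e_{k-1}-e_{k-1+b}$, the difference $u_k-u_{k+b}$ equals $Tu_{k-1}-Tu_{k-1+b}$, and $(v^-,v^--v)$ equals $P_{k-1}-P_k-P_{k-1+b}+P_{k+b}$. The value of $Y$ at this last combination is

$$
Y_{k-1,k}+Y_{k-1+b,k+b}+Y_{k-1,k-1+b}+Y_{k,k+b}-Y_{k-1,k+b}-Y_{k,k-1+b}.
$$

We discard the first two terms. After summation with the weights $2^{-b}$, the two subtracted terms are at most $2G_{k-1}$ and $G_k/2$. All differences involved have norm $O(bM)$, so

$$
H_{k-1}-H_k\ge3G_k-2G_{k-1}-CM\sum_{b\ge1}2^{-b}b\,(|e_{k-1}|+|e_{k-1+b}|).
$$

Summing over $k$ gives $\frac12|v_{k+1}-e_k|^2\le H_k\le H_0+2G_0+CMs$. Hence

$$
M^2\le CMs+C\sum_{b\ge1}2^{-b}b^2\max_{i\le b}|v_i|^2 .
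$$

For a sufficiently large fixed $b_0$, the terms with $b>b_0$ contribute at most $M^2/2$. For $i\le b_0$, Lipschitz continuity gives $|v_i|\le C(|v_0|+s)$. The assertion follows. ∎

In the rest of this section we fix a $\mathcal K$-run and assume

$$
\liminf_{j\to\infty}\,(k_j-k_{j-1})/\sqrt{k_j}>0 . \tag{4.5}
$$

This condition is void when $\mathcal K$ is finite. Constants may now depend on the run, and indices are taken sufficiently large.

Let $J_j$ consist of the $\lceil c\sqrt{k_j}\rceil$ consecutive integers ending at $k_j$, with $c$ so small that $J_j\subset(k_{j-1}+1,k_j]$. For each $i\in J_j$, apply Lemma 4.2 to $u_i,\dots,u_{k_j}$, continued by exact iterations. Averaging over $i$ and using (3.2), we get $|e_k|\le e_k'+e_k''$, where $\{e''_k\}$ is nonnegative and summable, $e'_k=0$ for $k\notin\mathcal K$, and

$$
e'_{k_j}=C\Big(|J_j|^{-1}\sum_{i\in J_j}|v_i|^2\Big)^{1/2}.
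$$

Let $\overline V_k=1+\max_{i\le k}V_i$. For each scale $\ell$, define the integer intervals $I_\ell=[2^\ell,2^{\ell+1})$ and $W_\ell=I_{\ell-1}\cup I_\ell\cup I_{\ell+1}$, and put

$$
R_\ell=\overline V_{2^\ell},\qquad \rho_\ell=\Big(\sum_{k\in I_\ell}|v_k|^2\Big)^{1/2},\qquad a_\ell=\rho_\ell/R_\ell,\qquad \eta_\ell=\sum_{k\in I_\ell}e_k'' .
$$

Since $I_\ell$ contains $O(2^{\ell/2})$ elements of $\mathcal K$,

$$
\sum_{I_\ell}(e_k')^2\le C2^{-\ell/2}(\rho_{\ell-1}^2+\rho_\ell^2),\qquad \sum_{I_\ell}e_k'\le C(\rho_{\ell-1}+\rho_\ell). \tag{4.6}
$$

**Lemma 4.3.** *Let $\mu_k=|\langle u_k,v_k\rangle|+|v_k|^2$. Then $a_\ell\le C$, and*

$$
R_{\ell+1}\le\big(1+C(a_{\ell-1}+a_\ell+\eta_\ell)\big)R_\ell, \tag{4.7}
$$

$$
\sum_{W_\ell}\mu_k\le CR_\ell^2,\qquad\Big|\sum_{W_\ell}v_k\Big|\le CR_\ell. \tag{4.8}
$$

*Proof.* By (3.2) and (4.4), $V_{k+1}^2+c|v_{k+1}|^2\le V_k^2+C|e_k|\overline V_k$. Moreover,

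$$
Ce'_{k_j}\overline V_{k_j}\le\tfrac c2\sum_{J_j}|v_i|^2+C\overline V_{k_j}^2/\sqrt{k_j}.
$$

Choose $k\in I_{\ell-1}$ outside all the $J_j$. For $k<k'\le2^{\ell+1}$, summation gives

$$
V_{k'}^2+\frac c2\sum_{k<i\le k'}|v_i|^2\le V_k^2+C\sum_{k\le i<k'}\big(e_i''+\chi_ii^{-1/2}\big)\overline V_i^2 .
$$

The coefficients in the last sum have a bounded total. The discrete Gronwall inequality therefore yields $R_{\ell+1}+\rho_\ell\le CR_\ell$. Inequality (4.7) follows from (4.4) and (4.6).

We now know that $|u_k|\le CR_\ell$ on $W_\ell$ and that $\sum_{W_\ell}|e_k|\le CR_\ell$. To obtain (4.8), sum the identities

$$
v_k=u_k-u_{k+1}+e_k,\qquad 2\langle u_k,v_k\rangle=|u_k|^2-|u_{k+1}-e_k|^2+|v_k|^2,
$$

and note that $\langle u_k,v_k\rangle\ge-C|v_k|^2$ by (4.3). ∎

Our goal is $\sum_\ell a_\ell<\infty$. For a small $\theta\in(0,\frac12)$, call the scale $\ell$ *regular* if

$$
a_\ell>0,\qquad\sum_{|i-\ell|\le2}a_i\le10a_\ell,\qquad\sum_{|i-\ell|\le1}\eta_i\le\theta a_\ell .
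$$

The next lemma says that on a regular scale the steps remain correlated over about $2^{\ell/2}$ iterations.

**Lemma 4.4.** *One can fix $\theta$ so that the following holds for every sufficiently large regular $\ell$, with $t=2^\ell$. There are a lag $b$ and a set $S_\ell$ of at least $ct$ indices $k$ such that $k,k+b\in W_\ell$ and*

$$
\langle v_k,u_k-u_{k+b}\rangle\ge c\rho_\ell^2/\sqrt t .
$$

*Proof.* Write $\rho=\rho_\ell$. Until $\theta$ is fixed, constants are independent of $\theta$, and $t$ is large in terms of $\theta$. Regularity and (4.6) give the following bounds for sums over $W_\ell$:

$$
\sum|v_k|^2\le C\rho^2,\quad \sum|e_k|\le C\rho,\quad \sum(e_k')^2\le\frac{C\rho^2}{\sqrt t},\quad\sum e_k''\le\theta\rho,\quad\sum|e_k|^2\le C\theta^2\rho^2. \tag{4.9}
$$

Let $L=\lceil\theta^2\sqrt t\rceil$. For $0\le b\le L$, put $d_k=d_k(b)=u_k-u_{k+b}$. Then $\sum_{t/2\le k\le7t/2}|d_k|^2\le Cb^2\rho^2$, so $|d_k|\le C\rho$ for some $k\in[t/2,3t/4]$. By (4.1),

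$$
|d_{k+1}|\le\big(|d_k|^2+C|v_k-v_{k+b}|^2\big)^{1/2}+|e_k|+|e_{k+b}| .
$$

Hence $|d_k|\le C\rho$ throughout $[3t/4,7t/2]$.

Let $\varphi_k$ be the piecewise linear cutoff that equals $1$ on $[t,2t]$ and $0$ outside $(3t/4,3t)$. Again by (4.1),

$$
\Gamma(v_k-v_{k+b})\le|d_k|^2-|d_{k+1}|^2+2|d_{k+1}|(|e_k|+|e_{k+b}|).
$$

The intervals $[k+1,k+b]$ with $k\in\mathcal K$ or $k+b\in\mathcal K$ have bounded overlap. The sum of $|d_{k+1}|^2$ over such $k$ in the support of $\varphi$ is therefore at most $Cb\rho^2$. Summation by parts, the Cauchy–Schwarz inequality and (4.9) give

$$
\sum_k\varphi_k\Gamma(v_k-v_{k+b})\le C\rho^2\big(b^2/t+(b/\sqrt t)^{1/2}+\theta\big)\le C\theta\rho^2. \tag{4.10}
$$

On the other hand, $(v_{k-1}-e_{k-1},v_{k-1}-v_k)$ is a difference of graph points. Thus (4.2) implies

$$
\Gamma(v_k)\ge c|v_k|^2+\Psi(v_k)-\Psi(v_{k-1})-C|e_{k-1}|(|v_{k-1}|+|v_k|+|e_{k-1}|).
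$$

It follows that $\sum_k\varphi_k\Gamma(v_k)\ge(c-C\theta)\rho^2$. The same holds with $v_{k+b}$ in place of $v_k$, because a shift by $b$ changes $\varphi$ by $O(b/t)$.

Let $\Gamma(\cdot,\cdot)$ be the symmetric bilinear form of $\Gamma$. For small $\theta$, expanding (4.10) gives $\sum_k\varphi_k\Gamma(v_k,v_{k+b})\ge c\rho^2$. Sum this over $0\le b<L$ and apply the Cauchy–Schwarz inequality to obtain

$$
cL^2\rho^2\le\sum_k\varphi_k\Big|\sum_{i=0}^{L-1}v_{k+i}\Big|^2\le2\sum_{i=0}^{L-1}\sum_k\varphi_k\Big\langle v_{k+i},\sum_{i'=i}^{L-1}v_{k+i'}\Big\rangle .
$$

Replacing the innermost sum by $d_{k+i}(L-i)$ changes the right side by at most $C\theta L^2\rho^2$. Now fix $\theta$ small enough. For some $b\le L$ we then have

$$
\sum_{3t/4\le k\le7t/2}\langle v_k,d_k(b)\rangle_+\ge c\sqrt t\,\rho^2 .
$$

Terms below a sufficiently small multiple of $\rho^2/\sqrt t$ contribute at most half of this bound. Let $S_\ell$ index the remaining terms. They contribute at most $C\rho\sum_{S_\ell}|v_k|\le C\rho^2|S_\ell|^{1/2}$, so $|S_\ell|\ge ct$. ∎

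The dimension $d=\dim\mathcal E$ enters through the following count.

**Proposition 4.1.** *Suppose that $\ell_0$ is sufficiently large, $\ell_1\ge\ell_0$ and $R_{\ell_1}\le2^{\ell_0/2}R_{\ell_0}$. For $0<\gamma\le\frac12$, at most $C\log(1/\gamma)$ regular scales $\ell\in[\ell_0,\ell_1]$ satisfy $a_\ell\ge\gamma$. The constant is independent of $\ell_0,\ell_1,\gamma$.*

*Proof.* Suppose that there are at least $(d+2)\Lambda$ such scales, for a positive integer $\Lambda$. Select $d+1$ of them that are at least $\Lambda$ and are pairwise at least $\Lambda$ apart. Write $t_\ell=2^\ell$.

Let $i<\ell$ be selected scales, and let $k'\in W_\ell$ satisfy $\mu_{k'}\le CR_\ell^2/t_\ell$. For $k\in W_i$, (4.3) gives

$$
\langle v_k,u_{k'}\rangle\le C\big(\mu_k+\mu_{k'}+R_i\sqrt{\mu_{k'}}\big).
$$

Using $|a|=2a_+-a$, (4.8) and $R_i\le R_\ell\le\sqrt{t_\ell}\,R_i$, we obtain

$$
\frac1{t_i}\sum_{k\in W_i}\Big|\Big\langle\frac{\sqrt{t_i}\,v_k}{R_i},\frac{u_{k'}}{R_\ell}\Big\rangle\Big|\le C\Big(\frac1{\sqrt{t_i}}+\frac{R_\ell\sqrt{t_i}}{R_it_\ell}+\sqrt{\frac{t_i}{t_\ell}}\Big)\le C2^{-\Lambda/2}. \tag{4.11}
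$$

Go through the selected scales in decreasing order. At scale $i$, take the lag $b$ from Lemma 4.4, choose $k\in S_i$, and put

$$
\hat v_i=\sqrt{t_i}\,v_k/R_i,\qquad\hat u_i=(u_k-u_{k+b})/R_i .
$$

Since $|S_i|\ge ct_i$, Markov's inequality applied to (4.8) and (4.11) allows us to choose $k$ so that

$$
\mu_k+\mu_{k+b}\le CR_i^2/t_i,\qquad|\langle\hat v_i,\hat u_\ell\rangle|\le C2^{-\Lambda/2}\quad\text{for all selected }\ell>i .
$$

The first constant is fixed before the second. The first bound makes (4.11) available at the smaller scales.

The $(d+1)\times(d+1)$ matrix $(\langle\hat v_i,\hat u_\ell\rangle)$ has rank at most $d$. Its entries are bounded, and its diagonal entries are at least $c\gamma^2$. Every term of its determinant, except the product of the diagonal, contains an entry above the diagonal. Therefore

$$
0\ge(c\gamma^2)^{d+1}-C2^{-\Lambda/2},
$$

which gives $\Lambda\le C\log(1/\gamma)$. ∎

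**Theorem 4.1.** *Under (4.5), every $\mathcal K$-run converges to a point of $\overline{\mathcal W}$ and satisfies (1.2). In particular,*

$$
\sum_{k\ge1}\sqrt{D(w^k)/k}<\infty\qquad\text{and}\qquad\min_{1\le i\le k}D(w^i)=o(1/k).
$$

*Proof.* Let $\ell_0,\ell_1$ be as in Proposition 4.1, and put $A=\sum_{\ell_0\le\ell\le\ell_1}a_\ell$. Group the regular scales by the dyadic size of $a_\ell$. Their contribution to $A$ is at most $C+C\sum_{s\ge1}s2^{-s}$. Every other scale satisfies

$$
a_\ell\le\tfrac1{10}\sum_{|i-\ell|\le2}a_i+\theta^{-1}\sum_{|i-\ell|\le1}\eta_i ,
$$

so these scales contribute at most $A/2+C$. Hence $A\le C$. By (4.7), $R_{\ell_1+1}\le C_*R_{\ell_0}$, with $C_*$ independent of $\ell_0$ and $\ell_1$.

Choose $\ell_0$ with $2^{\ell_0/2}\ge C_*$. By induction, the hypothesis of Proposition 4.1 holds for every $\ell_1\ge\ell_0$. Thus $\{R_\ell\}$ is bounded and $\sum_\ell\rho_\ell<\infty$. Now (3.3) gives (1.2), and (4.6) gives $\sum_k|e_k|<\infty$.

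The sequence $\{u_k\}$ is bounded and $v_k\to0$, so it has a cluster point $u_\infty$ fixed by $T$. Applying (4.4) with origin $u_\infty$ shows that $u_k\to u_\infty$. By (3.2), $w^k\to\Phi(u_\infty)$, which is a fixed point of $\Phi$. The last two assertions follow from (1.2), by the Cauchy–Schwarz inequality and by $\sum_kD(w^k)<\infty$, respectively. ∎

**Corollary 4.1.** *Assume also that $\varepsilon_k=0$ and that $\operatorname{dist}(w,\overline{\mathcal W})\le CD(w)^{1/2}$ near the limit. Then the convergence is R-linear.*

*Proof.* Apply (3.1) at $w=\Phi(u_k)+v_k$, which satisfies $\Pi w=u_k$. This gives $D(\Phi(u_k))\le C|v_k|^2$, so $\operatorname{dist}(u_k,\operatorname{Fix}T)\le C|v_k|$ for large $k$.

Let $V_k^*$ be the infimum of $V_k$ over all choices of the fixed point. For large $k$ it is comparable to $|v_k|$. By (4.4), it contracts by a fixed factor when $k\notin\mathcal K$, and it grows by at most a fixed factor when $k\in\mathcal K$. Since $N(k)=o(k)$, it tends to zero R-linearly. By (3.3), so do the steps. ∎

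## 5 Divergence on Denser Schedules

The examples of this section and the next have $f=g=0$, zero majorants and $\widetilde{\mathcal S}=\widetilde{\mathcal T}=0$. We take $\sigma=1$; for general $\sigma$, multiply the constraints by $\sigma^{-1/2}$. Constants depend only on $\tau$.

We first construct an exact iteration whose steps are not summable along $\mathcal K$. It rotates ever more slowly in a sequence of nested annuli.

**Lemma 5.1.** *Suppose that $\mathcal K$ has nondecreasing gaps and violates (4.5). There is a closed proper convex function $p_0$ on $\mathbb R^2$, minimized at the origin, such that the iteration*

$$
(\xi^{k+1},\nu^{k+1})=\operatorname*{argmin}_{\xi,\nu}\big\{p_0(\xi,\nu)+\zeta^k\nu+\tfrac12\nu^2+\tfrac12(\xi-\xi^k)^2\big\},\qquad\zeta^{k+1}=\zeta^k+\tau\nu^{k+1}, \tag{5.1}
$$

*started at $(\xi^0,\zeta^0)=(1,0)$, satisfies $\sum_{k\in\mathcal K}|\xi^{k+1}-\xi^k|=\infty$.*

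*Proof.* The function

$$
H(\xi,\zeta)=\min_{|a|\le1}\{(\xi-a)\zeta+|\xi-a|\}
$$

is convex in $\xi$, concave in $\zeta$, and zero on $[-1,1]^2$. Moreover, $H-\xi\zeta$ is $1$-Lipschitz in each variable. For small numbers $\theta_i\downarrow0$ to be chosen, put $r_0=1$, $r_i=\theta_ir_{i-1}$, and

$$
L(\xi,\zeta)=\sum_{i\ge1}(\theta_i-\theta_{i+1})\,r_i^2H(\xi/r_i,\zeta/r_i),\qquad p_0(\xi,\nu)=\sup_\zeta\{L(\xi,\zeta)-\zeta\nu\}.
$$

Then $L$ is a finite convex–concave function. The operator $F=(\partial_\xi L,\partial_\zeta(-L))$ is monotone and has nonempty values.

In this proof $|\cdot|$ is the usual norm of $\mathbb R^2$, and $(\xi,\zeta)^\perp=(\zeta,-\xi)$. On the disc $|u|<r_{i-1}$, the terms of $L$ with index below $i$ vanish. Hence

$$
|v-\theta_iu^\perp|\le2\theta_ir_i\qquad\text{for }v\in F(u),\ |u|<r_{i-1}. \tag{5.2}
$$

For $i=1$ this holds on the whole plane. It follows that $|v|\le3\theta_1|u|$ for all $v\in F(u)$. In particular, the origin is a saddle point of $L$, and $p_0\ge p_0(0,0)=0$.

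Put $u_k=(\xi^k,\zeta^k)$, $v_k=(\xi^k-\xi^{k+1},-\nu^{k+1})$ and $\tilde u_k=u_k-v_k$. By partial conjugacy [10, Theorem 37.5], the optimality condition of (5.1) reads $v_k\in F(\tilde u_k)$. The energy $E_k=(\xi^k)^2+(\zeta^k)^2/\tau$ satisfies

$$
E_k-E_{k+1}=2\langle\tilde u_k,v_k\rangle+(\xi^k-\xi^{k+1})^2+(2-\tau)(\nu^{k+1})^2\ge c|v_k|^2 . \tag{5.3}
$$

For small $\theta_1$ we also have $E_{k+1}\ge E_k/2$ and $|u_k|/2\le|\tilde u_k|\le|u_k|$.

Fix $i$, and write $r=r_{i-1}$ and $\theta=\theta_i$. We first bound the time needed to reach the disc of radius $r$. While $E_k>r^2/4$, we have $|\tilde u_k|\ge cr$. Choose $u'$ with $|u'|=r/2$ and $\langle u'^\perp,\tilde u_k\rangle=r|\tilde u_k|/2$. Monotonicity and (5.2) give

$$
\langle v_k,\tilde u_k-u'\rangle\ge\tfrac12\theta r|\tilde u_k|-2\theta^2r|\tilde u_k-u'| ,
$$

so $|v_k|\ge c\theta r$. By (5.3), the first index $k_*$ with $E_{k_*}\le r^2/4$ satisfies $k_*\le C(\theta r)^{-2}$. Also $E_{k_*}\ge r^2/8$.

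For $k\ge k_*$ we have $|u_k|<r$, and (5.2) gives

$$
\xi^{k+1}=\xi^k-\theta\zeta^k+O(\theta^2r),\qquad\zeta^{k+1}=\zeta^k+\tau\theta\xi^k+O(\theta^2r). \tag{5.4}
$$

Thus $E_k-E_{k+1}=O(\theta^2r^2)$. Consequently $E_k\ge r^2/16$ on an interval $I$ of length $\lfloor c\theta^{-2}\rfloor$ starting at $k_*$. Summing

$$
\xi^{k+1}\zeta^{k+1}-\xi^k\zeta^k=\theta\big(\tau E_k-2(\zeta^k)^2\big)+O(\theta^2r^2)
$$

over $I$ gives $\sum_I(\zeta^k)^2\ge c|I|r^2$. Since $|\zeta^k|<r$, (5.4) yields $\sum_I|\xi^{k+1}-\xi^k|\ge cr/\theta$.

Suppose that any $G$ consecutive integers in $I$ include an element of $\mathcal K$, and that $G\theta$ is small. By (5.4), increments of $\xi$ at most $G$ iterations apart differ by $O(G\theta^2r)$. Partitioning $I$ into blocks of length $G$ gives

$$
\sum_{k\in\mathcal K\cap I}|\xi^{k+1}-\xi^k|\ge\frac{cr}{G\theta}. \tag{5.5}
$$

It remains to choose $\theta_i$ once $r=r_{i-1}$ is known. Take $K=k_j$ and $G=\max\{k_j-k_{j-1},k_1+1\}$. Since the gaps are nondecreasing, any $G$ consecutive integers in $[0,K]$ meet $\mathcal K$. Since (4.5) fails, $G/\sqrt K$ is arbitrarily small for suitable large $j$.

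Set $\theta_i=C_1/(r\sqrt K)$, with $C_1$ so large that $I\subset[0,K]$. Choose $j$ so that $\theta_i$ is small, $\theta_i\le\theta_{i-1}/2$ if $i>1$, and (5.5) applies with right side at least $i$. None of these estimates depends on the later choices. As $i$ is arbitrary, the sum over $\mathcal K$ diverges. ∎

Omission errors of opposite signs may cancel. In the next proof, a sign constraint keeps the errors of one sign and a free variable accumulates them.

**Theorem 5.1.** *Fix $\sigma>0$ and $\tau\in(0,(1+\sqrt5)/2)$. For an infinite schedule $\mathcal K$ with nondecreasing gaps, the following are equivalent.*

1. *$N(K)=O(\sqrt K)$.*
2. *On every instance of (1.1) with a KKT point, every $\mathcal K$-run converges to a KKT point.*
3. *On every such instance with six real primal variables, every plain $\mathcal K$-run is bounded.*

*Proof.* Condition (4.5) gives $\sqrt{k_j}-\sqrt{k_{j-1}}\ge c$, and hence statement 1. Conversely, statement 1 gives $j\le C\sqrt{k_j}$ for large $j$. Monotonicity of the gaps then gives $k_j-k_{j-1}\ge(k_j-k_1)/j\ge c\sqrt{k_j}$. So statement 1 is equivalent to (4.5). It implies statement 2 by Theorem 4.1, and statement 2 implies statement 3.

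Suppose that (4.5) fails. The case in which all gaps equal $1$ is covered by Proposition 6.1(a) below. Otherwise, $k+1\notin\mathcal K$ for all large $k\in\mathcal K$. Take $p_0$ from Lemma 5.1, and choose $s\in\{-1,1\}$ so that $\kappa_k=s(\xi^k-\xi^{k+1})$ satisfies $\sum_{k\in\mathcal K}(\kappa_k)_+=\infty$. With $x_1=(\xi,\nu,\omega)$, consider

$$
\begin{aligned}
\min\quad&p_0(\xi,\nu)+\tfrac12y_1^2+\delta_{\mathbb R_+}(y_1)\\
\text{s.t.}\quad&\nu=0,\qquad x_2-s\xi-y_1=0,\qquad y_2-y_1-\omega=0,
\end{aligned} \tag{5.6}
$$

where $\delta_{\mathbb R_+}$ is the indicator function of $\mathbb R_+$. The origin is a KKT point, and all diagonal blocks are positive definite. Denote the multipliers by $\zeta,z_2,z_3$. Start the plain run with $\xi^0=1$ and $\zeta^0=y_1^0=0$.

The backward $x$-step gives $\tilde x_2=s\xi^k+y_1^k-z_2^k$. Therefore $(\xi,\nu,\zeta)$ follows (5.1), regardless of the omissions. The remaining $x$-updates give

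$$
\omega^{k+1}-z_3^k=y_2^k-y_1^k,\qquad x_2^{k+1}-s\xi^{k+1}+z_2^k=y_1^k+\chi_k\kappa_k .
$$

Up to a constant, the function in Step 2 is

$$
\tfrac12y_1^2+\delta_{\mathbb R_+}(y_1)+\tfrac12(y_1-y_1^k-\chi_k\kappa_k)^2+\tfrac12\big((y_2-y_2^k)-(y_1-y_1^k)\big)^2 .
$$

Hence $\tilde y_2=y_2^k$, and

$$
y_1^{k+1}=\tfrac13(2y_1^k+\chi_k\kappa_k)_+,\qquad y_2^{k+1}=y_2^k-\tfrac13(1-\chi_k)y_1^k . \tag{5.7}
$$

The sequence $\{y_2^k\}$ is nonincreasing. For every large $k\in\mathcal K$, it decreases by at least $(\kappa_k)_+/9$ in iteration $k+1$. Thus $y_2^k\to-\infty$. ∎

**Remark 5.1.** The schedule $k_j=j^2$ is not safe in Hilbert space. We use a direct sum of slow rotations, as in [5]. Let $\xi,\zeta\in\ell^2(\mathbb C)$, and in the definition of $p_0$ take $L=\sum_i\theta_i\operatorname{Re}(\xi_i\bar\zeta_i)$ with $\theta_i=c2^{-i}$. On the $i$-th coordinate, (5.1) is linear and has an eigenvalue $1+\mathrm i\sqrt\tau\,\theta_i+O(\theta_i^2)$. Start on the corresponding eigenvectors with $\xi_i^0=1/i$. A coordinate with $\theta_i$ comparable to $1/j$ gives $\|\xi^{j^2+1}-\xi^{j^2}\|\ge c/(j\log j)$, which is not summable.

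In (5.6), replace $s\xi$ by $(\xi,0)$, replace $\mathbb R_+$ by the cone $\{(a,t)\mid\|a\|\le t\}$, and read squares as squared norms. Then (5.7) holds with the projection onto this cone and $\kappa_k=(\xi^k-\xi^{k+1},0)$. The projection of $\kappa_k$ has norm $\|\kappa_k\|/\sqrt2$, so $\|\kappa_k\|\le C(\|y_1^{k-1}\|+\|y_1^{k+1}\|)$ for large $k\in\mathcal K$. The last component of $y_1^k$ is at least $\|y_1^k\|/\sqrt2$. Hence the last component of $y_2^k$ tends to $-\infty$.

## 6 Adaptive Omission

We now let the omissions depend on the run. For small $\theta>0$, consider the problem with zero objective, blocks $x_1,x_2,y\in\mathbb C\cong\mathbb R^2$, and constraints

$$
\theta(x_1+\mathrm iy)=0,\qquad x_1+x_2+y=0. \tag{6.1}
$$

It has one forward step, that of $x_2$. All performed steps are exact, and $\chi_k\in\{0,1\}$ records whether the forward step is omitted.

Let $r\in\mathbb C^2$ be the constraint residual. Minimization over $x_1$, $x_2$ or $y$ projects $r+z$ orthogonally onto the complex line spanned by $(1,-\theta)$, $(1,0)$ or $e=(1,\mathrm i\theta)$, respectively. Therefore the form $r^k=\theta\alpha_ke$, $z^k=\beta_ke$ is preserved. Multiplying the projections gives

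$$
\theta\alpha_{k+1}=\lambda(1+\mathrm i\chi_k\theta^2)(\theta\alpha_k+\beta_k)-\beta_k,\qquad\beta_{k+1}=\beta_k+\tau\theta\alpha_{k+1}, \tag{6.2}
$$

where $\lambda=(1+\theta^2)^{-2}$. The matrix of this recursion is

$$
G_\chi=I+\theta\begin{pmatrix}0&-2+\mathrm i\chi\\\tau&0\end{pmatrix}+O(\theta^2). \tag{6.3}
$$

The KKT set of (6.1) does not depend on $\theta$. On such runs, $\operatorname{dist}^2(w^k,\overline{\mathcal W})$ is comparable to $E_k=\tau|\alpha_k|^2+2|\beta_k|^2$, uniformly in $\theta$.

**Theorem 6.1.** *Let $K$ be sufficiently large, $\theta=K^{-1/2}$ and $(\alpha_0,\beta_0)=(\mathrm i,1)$. If the forward step is omitted in any $N$ of the first $K$ iterations, then*

$$
\max_{k\le K}\operatorname{dist}^2(w^k,\overline{\mathcal W})\ge c\,\frac N{\sqrt K}\,\operatorname{dist}^2(w^0,\overline{\mathcal W}).
$$

*Proof.* Put $A_k=\operatorname{Im}(\alpha_k\bar\beta_k)$, so that $A_0=1$. From (6.2) and (6.3),

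$$
A_{k+1}=\lambda\big(A_k+\chi_k\theta\operatorname{Re}((\theta\alpha_k+\beta_k)\bar\beta_k)\big)\ge\lambda\big(A_k-\tfrac14\theta^3|\alpha_k|^2\big),
$$

$$
E_{k+1}\ge(1-C\theta^2)E_k+2\tau\theta\chi_kA_k .
$$

Suppose that $\max_{k\le K}E_k\le c_0\sqrt K$ for a sufficiently small $c_0$. Since $\lambda^K\ge\exp(-2)$, the first inequality gives $A_k\ge\frac12\exp(-2)$ for $k\le K$. The second then gives $E_K\ge cN/\sqrt K$. Otherwise, $\max_{k\le K}E_k>c_0\sqrt K\ge c_0N/\sqrt K$. ∎

Thus a rule that keeps the distance to $\overline{\mathcal W}$ within a fixed multiple of its initial value can omit only $O(\sqrt K)$ forward steps on this instance, even if it knows the instance in advance.

For (6.1), the test of [4] omits the forward step exactly when $|x_1^{k+1}-x_1^k|\le\varepsilon_k$.

**Proposition 6.1.** *Fix a sufficiently small $\theta$. The following hold for almost every $(\alpha_0,\beta_0)\in\mathbb C^2$.*

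*(a) Every run that omits all forward steps from some iteration on is unbounded.*

*(b) With the test of [4] and any summable tolerances, $|x_1^{k+1}-x_1^k|>\varepsilon_k$ for infinitely many $k$. In particular, for $\varepsilon_k=(k+1)^{-1.2}$ the convergence is not R-linear.*

*(c) The plain run with $k_j=j^2$ converges R-linearly.*

*Proof.* Both matrices $G_0,G_1$ are invertible. The eigenvalues of $G_1$ are $1\pm\theta\sqrt{\tau(-2+\mathrm i)}+O(\theta^2)$, and one of them has modulus greater than $1$. So the vectors with bounded $G_1$-orbit form a proper subspace. Its preimages under the countably many finite products of $G_0$ and $G_1$ form a null set. This proves (a).

A run with the test converges, by Theorem 4.1 with $\mathcal K=\emptyset$. By (a), the test must fail infinitely often, which proves (b). The KKT system is linear and therefore satisfies the error bound in Corollary 4.1. This proves (c). ∎

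## 7 Conclusions

Among schedules with nondecreasing gaps, the sGS-imsPADMM tolerates untested omissions on all convex problems exactly when their number grows at most like $\sqrt K$. At that frequency it keeps its non-ergodic complexity and, with exact solves and an error bound, its linear convergence. Adaptive rules face the same square-root limit in the worst case. The larger savings reported in [4] therefore reflect favourable instances and cannot be guaranteed in general.

Two questions remain open. For schedules with irregular gaps, we have proved only that (4.5) is sufficient. Also, the iterates in (5.6) escape along an unbounded solution set, so Theorem 5.1 does not identify the threshold for problems with a unique KKT point, or for convergence of the residual alone.
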